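# Optimal Widths of Metric Residual Networks for Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many critics in goal-conditioned reinforcement learning (GCRL) are metric residual networks (MRNs), which obey the triangle inequality by construction. Liu, Feng, Liu and Stone proved that a sufficiently wide MRN approximates any continuous quasipseudometric. Their theorem gives no rate. In dimension $n$, their construction needs width of order $\epsilon^{-n}$ for discounted values, even to reach mean error $\epsilon$. In this work, we strengthen the theorem to a pointwise second-order estimate. For Riemannian and Finsler travel times, cut loci included, it gives $L^p$ error $\epsilon$ at width $O(\epsilon^{-np/(p+1)})$ for $p>1$, and at width $\tilde O(\epsilon^{-n/2})$ for $p=1$. These exponents are optimal for $p=1$ and $p=\infty$. For other $p$ they are optimal when $n\le3$, and in every dimension among networks that never overestimate. We then show that logarithmically many MRN heads approximate discounted values of smoothness $s\le 1+n/(2p)$ at the optimal total width $\tilde\Theta(\epsilon^{-n/s})$. In particular, width $O(\epsilon^{-2})$ suffices for mean error $\epsilon$ on smooth discounted values in every fixed dimension.

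## 1 Introduction

In goal-conditioned reinforcement learning, one critic has to estimate the cost of reaching every goal from every state. Optimal costs satisfy the triangle inequality, and Liu et al. (2023) built this property into the metric residual network

$$d(x,y)=d_{\rm sym}(x,y)+\max_{i\in[K]}\big(h_i(x)-h_i(y)\big)_+ .\tag{1}$$

Their universal approximation theorem (their Thm. 2) says that every continuous quasipseudometric $\nu$ on a compact space is uniformly within $\epsilon$ of some such $d$.

The theorem leaves open how large the width $K$ must be. Its proof takes *landmark* coordinates $h_i=\nu(\cdot,\xi_i)$ over a fine net, which costs order $\epsilon^{-n}$ coordinates for a Lipschitz target. The later guarantees for interval quasimetric embeddings, Deep Norms and Wide Norms reduce to the same construction (Wang and Isola 2022). A critic, however, is trained on an average loss, and its encoder is free to use other coordinates.

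In this work, we determine how much this freedom saves. Our contributions are as follows.

- We prove a pointwise second-order version of the universal approximation theorem on compact subsets of $\mathbb R^n$, with no further assumption on $\nu$ (Thm. 1).
- For travel times of control systems, we deduce the $L^p$ error rate $K^{-(1+1/p)/n}$ (Thm. 2). For mean error, this takes the square root of the landmark width, up to logarithms.
- For smooth discounted values, we show that summing several heads removes the dimension from the exponent (Thm. 3).
- We prove lower bounds that allow arbitrary encoders and an arbitrary metric component (Thms. 4 and 5).

## 2 Preliminaries

This section describes the networks, the error criterion and the targets.

### 2.1 Networks and Errors

Let $n\ge2$ and let $\mathcal X\subset\mathbb R^n$ be compact. A *quasipseudometric* is a function $\nu:\mathcal X^2\to[0,\infty)$ with $\nu(x,x)=0$ and $\nu(x,z)\le\nu(x,y)+\nu(y,z)$.

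An *MRN of width $K$* is a function (1) with Borel encoders $h_i$ and a Borel pseudometric $d_{\rm sym}$. A *multi-head MRN of width $K$*, the variant used by Zheng et al. (2025), partitions $[K]$ into heads $I_1,\dots,I_H$ and outputs

$$d(x,y)=d_{\rm sym}(x,y)+\sum_{l=1}^H\max_{i\in I_l}\big(h_i(x)-h_i(y)\big)_+ .$$

Both are quasipseudometrics. All our upper bounds use $d_{\rm sym}=0$.

Fix $A\ge1$. Pairs are drawn from a distribution $P$ under which the goal $y$, given $x$, has Lebesgue density at most $A$. We write $\|\cdot\|_p$ for the $L^p(P)$ norm and $\|\cdot\|_\infty$ for the supremum over all pairs. Positive constants $c,C$ may depend on $n,\mathcal X,A,p,s$, and $\tilde O,\tilde\Theta$ hide logarithms.

### 2.2 Goal-Reaching Costs

We call $\nu$ *Lipschitz* if $\nu(x,y)\le A|x-y|$. It is then $A$-Lipschitz in each argument.

Put $\psi(t)=1-e^{-t}$. We call $\nu$ *discounted* if $\nu=\psi\circ D$ for a quasipseudometric $D$. This is the cost of an agent that pays at unit rate, with exponential discounting, until it reaches the goal at time $D(x,y)$.

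A Lipschitz $\nu$ is *semiconcave* if every $x$ has a set $\Sigma_x$ of at most $A$ points with the following property. Whenever $\rho\le1$ and $B(y_0,8\rho)\subset\mathcal X\setminus\Sigma_x$, the function $\nu(x,\cdot)-A|\cdot|^2/\rho$ is concave on $B(y_0,4\rho)$.

**Proposition 1.** *Let $\Omega$ be a closed connected smooth manifold, or the closure of a bounded connected Lipschitz domain. Let $F(z,v)$ be positively $1$-homogeneous in $v$, and positive and $C^2$ for $v\neq0$. Let $D(x,y)$ be the infimum of $\int F(\gamma,\dot\gamma)$ over Lipschitz paths in $\Omega$ from $x$ to $y$. Then $D$ and $\psi\circ D$ are semiconcave for some $A$.*

For a manifold, $\mathcal X$ means a disjoint union of finitely many closed coordinate cubes whose interiors cover $\Omega$, with $D$ pulled back to it. The argument is standard (Cannarsa and Sinestrari 2004), and Appendix A.1 recalls it.

### 2.3 The Landmark Construction

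Averaging the error does not help the original construction.

**Proposition 2.** *Let $\nu$ be discounted with $\nu(x,y)\ge|x-y|/A$. For any $\xi_1,\dots,\xi_K$, the MRN with $d_{\rm sym}=0$ and $h_i=\nu(\cdot,\xi_i)$ has $\|d-\nu\|_1\ge cK^{-1/n}$.*

See Appendix A.2 for the proof.

## 3 Narrower Metric Residual Networks

We first improve the coordinates of a single head (Sec. 3.1), and then use several heads (Sec. 3.2).

### 3.1 Second-Order Universal Approximation

**Soft landmarks.** We replace a landmark by a quadratic terminal penalty:

$$h_{r,w}(x)=\min_{z\in\mathcal X}\Big[\nu(x,z)+\frac2r|z-w|^2\Big].\tag{2}$$

Say that $(x,y)$ is *supported at radius $r$ with defect $a\ge0$* if some $v$ with $|v|\le A$ satisfies

$$\nu(x,z)\ge\nu(x,y)-a+v\cdot(z-y)-|z-y|^2/r\qquad\text{for all }z\in\mathcal X.\tag{3}$$

**Theorem 1.** *Let $\nu$ be any continuous quasipseudometric on $\mathcal X$, and let $0<\delta<1$. There is an MRN with continuous encoders and width at most $C\delta^{-n}$ such that*

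$$0\le\nu-d\le2\max_{|z-z'|\le\delta}\nu(z,z')\quad\text{everywhere}.$$

*Moreover, whenever $(x,y)$ is supported at a radius $r\in[\delta,1]$ with defect $a$, the same network satisfies*

$$\nu(x,y)-d(x,y)\le a+\frac{8\delta^2}{r}\Big(1+\log_2\frac r\delta\Big)^{4/n}.\tag{4}$$

*For every Lipschitz $\nu$ and every $p<\infty$, these networks have $\|d-\nu\|_p=o(\delta)$ as $\delta\to0$.*

Appendix A.3 contains the proof. The first bound is what landmarks achieve, so (4) costs only a constant factor in width. The last assertion beats the landmark rate on every Lipschitz target covered by Prop. 2.

**Theorem 2.** *Let $\nu$ be semiconcave, and suppose that under $P$ the goal stays at distance at least $1/A$ from $\mathbb R^n\setminus\mathcal X$. For every $K\ge2$, one MRN of width $K$, with continuous encoders and $d\le\nu$, satisfies*

$$\|d-\nu\|_p\le CK^{-(1+1/p)/n}\quad(1<p\le\infty),\qquad \|d-\nu\|_1\le CK^{-2/n}\log^3K.$$

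*If $\mathcal X$ is the closure of a Lipschitz domain, the condition on the goal can be dropped at the cost of a factor $(\log K)^{1/p}$.*

Appendix A.4 contains the proof.

**Toy example.** Where two optimal routes tie, the cost has a ridge modelled by $-|y_1|$. At a small distance $t$ from this ridge, (3) holds with $a=0$ and $r=2t$. Up to the logarithm in (4), the error there is at most of order $\min(\delta,\delta^2/t)$. For $p>1$, the $L^p(dt)$ norm of this function has order $\delta^{1+1/p}$, which explains the exponent.

### 3.2 Multi-Head Design

Now let $\mathcal X=[0,1]^n$ and let $s\ge1$ be an integer. A Lipschitz $\nu$ is *$s$-smooth* if $\nu(x,y)\ge|x-y|/A$, each $\nu(x,\cdot)$ is $C^s$ away from $x$, and

$$|\partial_y^\alpha\nu(x,y)|\le A|x-y|^{1-|\alpha|}\qquad(1\le|\alpha|\le s).$$

For example, $\psi\circ D$ is $s$-smooth for every $s$ if $D$ is a smooth Riemannian distance with no pair of cut points in the cube. The same holds for $D(x,y)=N(\phi(y)-\phi(x))$, where $\phi$ is a smooth embedding and $N$ is an asymmetric norm, positive and smooth away from $0$.

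Any function that is zero on the diagonal and lies in $[2\beta,4\beta]$ elsewhere satisfies the triangle inequality. A head can therefore carry a correction of size $\beta$ if it also adds an offset $3\beta$. Discounting lets one coarse head subtract these offsets, except near the diagonal.

**Theorem 3.** *Let $\nu$ be discounted and $s$-smooth, and let $1/\delta\ge2$ be an integer. There is a multi-head MRN with at most $C\log(1/\delta)$ heads, each of width at most $2\delta^{-n}$, such that $\|d-\nu\|_\infty\le C\delta$ and*

$$|d(x,y)-\nu(x,y)|\le C\delta^s|x-y|^{1-s}\qquad\text{whenever }|x-y|\ge C\sqrt\delta.\tag{5}$$

*If $1\le p<\infty$ and $s\le1+n/(2p)$, then $\|d-\nu\|_p\le C\delta^s$. The two norm bounds can be attained together with continuous encoders.*

Appendix A.5 contains the proof. Thus $L^p$ error $\epsilon$ needs only width $O(\epsilon^{-n/s}\log(1/\epsilon))$. If $\nu$ has smoothness $s=1+\lfloor n/(2p)\rfloor$, then $n/s<2p$, and so

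$$K=O(\epsilon^{-2p})\quad\text{in every fixed dimension }n.$$

The implied constant still depends on $n$.

**A unified view of the widths.** The table combines these results with the lower bounds of Sec. 5. The last two rows hold up to logarithms.

| Target | Network | Error | Worst-case width |
|---|---|---|---|
| discounted, bi-Lipschitz | landmarks | $L^1$ or uniform | $\epsilon^{-n}$ |
| semiconcave | MRN | uniform | $\epsilon^{-n}$ |
| semiconcave | MRN, with $n\le3$ or $d\le\nu$ | $L^p$, $1<p<\infty$ | $\epsilon^{-np/(p+1)}$ |
| semiconcave | MRN | $L^1$ | $\epsilon^{-n/2}$ |
| discounted, $s$-smooth, $2\le s\le1+\frac n{2p}$ | multi-head | $L^p$ | $\epsilon^{-n/s}$ |

## 4 Related Work

Networks that respect the triangle inequality go back to Pitis et al. (2020). The closest results to ours are the universality theorems of Liu et al. (2023) and Wang and Isola (2022), neither of which gives a rate on compact spaces. Both discretize the Fréchet–Kuratowski embedding. For closed Riemannian manifolds, Katz and Katz (2011) showed that finitely many landmarks give multiplicative error $\epsilon$, and Röer (2013) bounded their number by $O(\epsilon^{-n})$. The multiplicative triangle inequality for discounted values is also well known; see Myers et al. (2024).

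Quadratic basis functions come from max-plus methods in optimal control (Fleming and McEneaney 2000; Akian, Gaubert and Lakhoua 2008). Gaubert, McEneaney and Qu (2011) showed that order $\epsilon^{-n/2}$ quadratics with a common Hessian is optimal for a single smooth semi*convex* function. Formula (2) is the $c$-transform of such a quadratic, in the sense of optimal transport. Our targets have concave ridges, at which no quadratic touches from below. We handle them by using all radii at once, and the ridges determine the exponent $(1+1/p)/n$. The contact estimate in Appendix A.4 is a standard quantitative form of Alexandrov's theorem.

Our lower bounds adapt two classical methods. Thm. 4 combines the rectangle bound of communication complexity (Kushilevitz and Nisan 1997) with the Blaschke–Santaló inequality. Thm. 5 counts sign patterns, following Warren (1968).

## 5 Optimality Results

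We now ask whether better encoders or a rich metric component could improve these rates, and whether several heads are needed.

### 5.1 The Exponents Are Optimal

**Theorem 4.** *For every $n\ge2$ there are $\mathcal X,\nu,P$ satisfying the hypotheses of Thm. 2 such that every MRN of width $K$ has $\|d-\nu\|_\infty\ge cK^{-1/n}$. If $n\le3$ or $d\le\nu$, then also*

$$\|d-\nu\|_p\ge cK^{-(1+1/p)/n}\qquad(1\le p<\infty).$$

The example, given in Appendix A.6, is real projective space together with a region that is free to enter. For $n=3$ this space is the rotation group $SO(3)$, the goal space of in-hand reorientation tasks.

**Theorem 5.** *Let $s\ge2$, let $A$ be large enough in terms of $n$ and $s$, and let $P$ be uniform on $([0.1,0.9]^n)^2$. For every $K\ge2$ there is a discounted $s$-smooth $\nu$ on $[0,1]^n$ such that every multi-head MRN of width $K$ has*

$$\|d-\nu\|_1\ge c(K\log K)^{-s/n}.$$

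Appendix A.7 contains the proof. This matches Thm. 3 up to logarithms. A $2$-smooth target is semiconcave with $\Sigma_x=\{x\}$, after enlarging $A$. Hence the case $s=2$ also matches the mean error in Thm. 2, in every dimension and with no restriction on $d$.

### 5.2 On the Importance of Several Heads

**Proposition 3.** *Let $\nu(x,y)=\psi(|x-y|)$ on $[0,1]^n$. On any fixed nonempty open set of pairs, an MRN of width $K$ with $d_{\rm sym}=0$ has uniform error $\Omega(K^{-2/n})$.*

See Appendix A.8 for the proof. By (5), several heads achieve uniform error $\tilde O(K^{-s/n})$ away from the diagonal on this target, for every $s$.

## 6 Conclusion

We have made the universal approximation theorem for MRNs quantitative and lowered the width it requires. Soft landmarks halve the exponent for mean error, and several heads make it independent of the dimension for smooth discounted values. Like the original theorem, our results concern continuous targets and do not bound the size of the encoder or the cost of training. It remains open whether the exponent in Thm. 2 is optimal for $n\ge4$ and $1<p<\infty$ among networks that may overestimate.

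## Appendix A: Theory

### A.1 Proof of Prop. 1

Two points of one cube, or of a Lipschitz domain, are joined by a path of length $O(|x-y|)$. Distinct cubes are a positive distance apart, and $D$ is bounded. Hence $D$ is Lipschitz.

Let $\Sigma_x$ consist of the copies of $x$ in $\mathcal X$. Take $B(y_0,8\rho)\subset\mathcal X\setminus\Sigma_x$ with $\rho\le1$, a point $y\in B(y_0,4\rho)$, and $|u|\le\rho/2$. Any path from $x$ to $y$ ends with a piece $\gamma:[0,\rho]\to B(y_0,5\rho)$, which we parametrize by Euclidean arc length.

Replace this piece by $\gamma(t)\pm tu/\rho$. The new pieces stay in $B(y_0,6\rho)$, have speed in $[1/2,3/2]$, and end at $y\pm u$. When their costs are added, the first-order Taylor terms of $F$ cancel. Taking the infimum over paths gives

$$D(x,y+u)+D(x,y-u)-2D(x,y)\le C_F|u|^2/\rho.$$

The same bound holds for $\psi\circ D$, because $\psi$ is concave, increasing and $1$-Lipschitz. A continuous, locally midpoint-concave function on a ball is concave, which proves the claim. ∎

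### A.2 Proof of Prop. 2

The triangle inequality for $D$ gives $\nu(x,\xi)-\nu(y,\xi)\le\nu(x,y)(1-\nu(y,\xi))$. Therefore

$$\nu(x,y)-d(x,y)\ge A^{-2}|x-y|\min_i|y-\xi_i|.$$

By the density bound, for small $c$ we have both $|x-y|\ge c$ and $\min_i|y-\xi_i|\ge cK^{-1/n}$ with probability at least $1/2$. ∎

### A.3 Proof of Thm. 1

*Construction.* Include the landmarks of a $\delta$-net of $\mathcal X$. For $0\le j\le J=\lfloor\log_2(1/\delta)\rfloor$, put

$$r_j=2^j\delta,\qquad \delta_j=\delta(1+j)^{2/n}\le3.$$

Include $h_{r_j,w}$ for every $w$ in a $\delta_j$-net of the closed $A/4$-neighbourhood of $\mathcal X$. The width is at most $C\delta^{-n}(1+\sum_j(1+j)^{-2})\le C\delta^{-n}$.

*Uniform bound.* By the triangle inequality, each coordinate satisfies $h(x)-h(y)\le\nu(x,y)$. So the coordinates are continuous and $d\le\nu$. A landmark $\xi$ within $\delta$ of $y$ gives

$$d(x,y)\ge\nu(x,\xi)-\nu(y,\xi)\ge\nu(x,y)-\nu(\xi,y)-\nu(y,\xi).$$

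*Second-order bound.* Assume (3), and choose $j$ with $r_j\le r<2r_j$. Then (3) also holds at radius $r_j$. Choose a net point $w$ within $\delta_j$ of $w^*=y+r_jv/4$, and let $h=h_{r_j,w}$. Taking $z=y$ in (2) gives $h(y)\le2|y-w|^2/r_j$. Writing $z=y+u$ and using (3), we obtain

$$\begin{aligned}h(x)-h(y)&\ge\nu(x,y)-a+\min_{u\in\mathbb R^n}\Big[v\cdot u-\frac{|u|^2}{r_j}+\frac{2|u|^2+4u\cdot(y-w)}{r_j}\Big]\\&=\nu(x,y)-a+\min_u\frac{|u|^2+4u\cdot(w^*-w)}{r_j}\\&\ge\nu(x,y)-a-\frac{4\delta_j^2}{r_j}.\end{aligned}$$

This implies (4).

*Lipschitz targets.* Extend $\nu(x,\cdot)$ to an $A$-Lipschitz function $f$ on $\mathbb R^n$. By Rademacher's theorem, $f$ is differentiable at almost every $y$. At such a point, fix $\lambda\ge1$ and take $v=\nabla f(y)$ and $r=\lambda\delta$. Then (3) holds with

$$a=\sup_u\big[f(y)+v\cdot u-f(y+u)-|u|^2/r\big].$$

The bracket is negative for $|u|>2Ar$, so differentiability gives $a=o(\delta)$. By (4),

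$$\limsup_{\delta\to0}\frac{\nu(x,y)-d(x,y)}\delta\le\frac{8(1+\log_2\lambda)^{4/n}}\lambda .$$

Let $\lambda\to\infty$. Since $0\le(\nu-d)/\delta\le2A$, dominated convergence finishes the proof. ∎

### A.4 Proof of Thm. 2

Let $r(x,y)$ be the largest $r\in(0,1]$ for which (3) holds with $a=0$, or $0$ if there is none. By compactness, the sets $\{r\ge t\}$ are closed. Fix $x$ and write $f=\nu(x,\cdot)$.

*Step 1: one ball.* Suppose $\rho\le1$ and $B(y_0,8\rho)\subset\mathcal X\setminus\Sigma_x$. We claim that

$$\operatorname{vol}\{y\in B(y_0,\rho):r(x,y)<t\}\le Ct\rho^{n-1}.\tag{6}$$

This is trivial for $t>\rho/(2A)$, so assume otherwise.

The function $\phi(z)=A|z-y_0|^2/\rho-f(z)$ is convex and $9A$-Lipschitz on $B(y_0,4\rho)$. Let $\mu$ be the nonnegative measure $\Delta\phi$ restricted to $B(y_0,3\rho)$. Integration by parts against a cutoff with gradient $O(1/\rho)$ shows that $\mu$ has mass at most $C\rho^{n-1}$. Let $M\mu$ be its Hardy–Littlewood maximal function.

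Let $y\in B(y_0,\rho)$ be a point of differentiability, and set $g(z)=\phi(z)-\phi(y)-\nabla\phi(y)\cdot(z-y)\ge0$. For $b\le2\rho$, the mean of $g$ on $\partial B(y,b)$ equals

$$\int_0^b\frac{\mu(B(y,u))}{\operatorname{area}\partial B(y,u)}\,du\le\frac{b^2}{2n}M\mu(y).$$

If $|z-y|=b\le\rho$, convexity bounds $g(z)$ by the mean of $g$ on $B(z,b)$. This is at most $2^n$ times its mean on $B(y,2b)$. Hence

$$f(z)-f(y)-\nabla f(y)\cdot(z-y)\ge-g(z)\ge-CM\mu(y)|z-y|^2.$$

For $z\in\mathcal X$ with $|z-y|>\rho$, the left side is at least $-2A|z-y|\ge-2A|z-y|^2/\rho$. Therefore

$$r(x,y)\ge\min\{\rho/(2A),\,1/(CM\mu(y))\}.$$

The weak-type inequality $\operatorname{vol}\{M\mu>\lambda\}\le C\mu(\mathbb R^n)/\lambda$ now gives (6).

*Step 2: all goals.* Let $\ell(y)$ be the minimum of $8$ and the distance from $y$ to $\Sigma_x\cup(\mathbb R^n\setminus\mathcal X)$. For dyadic $\rho\le1$, cover the permitted goals with $8\rho\le\ell(y)<16\rho$ by $N_\rho$ balls of radius $\rho$ centred at such goals.

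If goals stay $1/A$ from the complement of $\mathcal X$, we can take $N_\rho\le C$. Indeed, for $16\rho<1/A$ these goals lie within $16\rho$ of $\Sigma_x$. Summing (6) over $\rho$ and using the density bound gives

$$P(r<t)\le Ct.\tag{7}$$

For a Lipschitz domain with unrestricted goals, we have $N_\rho\le C\rho^{1-n}$ and $\operatorname{vol}\{y\in\mathcal X:\ell(y)<16t\}\le Ct$. Summing over $\rho\ge t$ then gives (7) for $t\ge\delta$ with an extra factor $\log(2/\delta)$.

*Step 3: summation.* Apply Thm. 1 with $\delta=(C/K)^{1/n}$, or take $d=0$ if $K$ is too small for this. The error is at most $2A\delta$ everywhere, and in particular on $\{r<\delta\}$. It is at most $8\delta2^{-j}(1+j)^{4/n}$ where $2^j\delta\le r<2^{j+1}\delta$. By (7),

$$\|d-\nu\|_p^p\le C\delta^{p+1}\sum_{j=0}^J2^{-j(p-1)}(1+j)^{4p/n}.$$

The sum is bounded for $p>1$ and is $O(\log^3K)$ for $p=1$. ∎

### A.5 Proof of Thm. 3

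We may assume that $\delta$ is small, since otherwise $d=0$ works with a larger $C$.

*Step 1: a correction head.* Let $B_1,\dots,B_N$ be a Borel partition of $\mathcal X$, and let $e_j:\mathcal X\to[-\beta,\beta]$ be Borel. Define $h_j=(3\beta+e_j)\mathbf 1_{\mathcal X\setminus B_j}$. The resulting head takes values in $[0,4\beta]$.

If $y\in B_j$ and $x\notin B_j$, coordinate $j$ contributes $3\beta+e_j(x)\ge2\beta$. Every other coordinate contributes at most $4\beta-2\beta$. So the head outputs exactly $3\beta+e_j(x)$.

*Step 2: the corrections.* Partition $\mathcal X$ into cubes of side $\delta$. Write $\bar y$ for the centre of the cube containing $y$, and put $u=(y-\bar y)/\delta$. If $|x-\bar y|\ge\sqrt n\,\delta$, set

$$c_0(x,\bar y)=\nu(x,\bar y)-\nu(\bar x,\bar y),\qquad c_\alpha(x,\bar y)=\frac{\delta^{|\alpha|}}{\alpha!}\partial_y^\alpha\nu(x,\bar y)\quad(1\le|\alpha|<s).$$

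Otherwise set all these coefficients to zero. In both cases $|c_\alpha|\le A\sqrt n\,\delta$.

Let $m=\lceil s\log_2(1/\delta)\rceil$. Since $|u^\alpha|\le1$, signed binary expansion gives Borel functions $b_{\alpha k}(y)\in\{\pm1\}$ with

$$\Big|u^\alpha-\sum_{k=1}^m2^{-k}b_{\alpha k}(y)\Big|\le\delta^s.$$

For each $|\alpha|<s$ and $k\le m$, apply Step 1 to the partition by the value of $(\bar y,b_{\alpha k}(y))$. Use the correction $2^{-k}b_{\alpha k}(y)c_\alpha(x,\bar y)$ and the amplitude $\beta_k=2^{-k}A\sqrt n\,\delta$. This gives at most $Cm$ heads of width at most $2\delta^{-n}$. Their total offset is $\kappa=3\sum_{\alpha,k}\beta_k\le C\delta$.

*Step 3: the coarse head.* For $t\le1$ we have

$$\psi(t)-t\psi'(t)=\int_0^tue^{-u}\,du\ge t^2/6.$$

So some $t_0\le\sqrt{6\kappa}$ satisfies $\psi(t_0)-t_0\psi'(t_0)=\kappa$. Define

$$\tilde\psi(t)=\begin{cases}\psi'(t_0)\,t,&t\le t_0,\\ \psi(t)-\kappa,&t\ge t_0.\end{cases}$$

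This function is concave, increasing and zero at $0$, and $0\le\psi-\tilde\psi\le\kappa$. Hence $\tilde\nu=\tilde\psi\circ D$ is a quasipseudometric.

Add a head with coordinates $\tilde\nu(\bar x,\xi)$, one for each cube centre $\xi$. Its output is exactly $\tilde\nu(\bar x,\bar y)$: the triangle inequality gives the upper bound, and $\xi=\bar y$ attains it.

*Step 4: the error.* The coarse head is within $C\delta$ of $\nu$, and the other heads sum to at most $4\kappa/3$. This proves the uniform bound.

Now let $|x-y|\ge C\sqrt\delta$ with $C$ large. Then $|x-\bar y|\ge\sqrt n\,\delta$, the points $x,y$ lie in different cubes, and $D(\bar x,\bar y)\ge|\bar x-\bar y|/A\ge t_0$. The offsets therefore cancel, leaving

$$d(x,y)=\nu(\bar x,\bar y)+\sum_{|\alpha|<s}c_\alpha(x,\bar y)u^\alpha+O(\delta^{s+1}).$$

The main term is the Taylor polynomial of $\nu(x,\cdot)$ at $\bar y$. The segment $[\bar y,y]$ stays at distance at least $|x-y|/2$ from $x$, so Taylor's theorem gives (5).

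If $s\le1+n/(2p)$, then $(s-1)p<n$. The density bound yields

$$\|d-\nu\|_p^p\le C\delta^{p+n/2}+C\delta^{sp}\sup_x\int_{\mathcal X}|x-y|^{-(s-1)p}\,dy\le C\delta^{sp}.$$

*Step 5: continuous encoders.* Each coarse coordinate is within $C\delta$ of the continuous function $\tilde\nu(\cdot,\xi)$. Each correction coordinate is within $4\beta_k$ of $0$. By the theorems of Lusin and Tietze, these differences can be replaced by continuous functions with the same bounds, changing them only on a set of arbitrarily small measure under both marginals of $P$. Both norm bounds persist. ∎

### A.6 Proof of Thm. 4

*The example.* Let $M=\mathbb{RP}^n$, with uniform probability measure $\sigma$ and distance $\theta(x,y)=\arccos|x\cdot y|$ between unit representatives. Let $\mathcal X$ consist of coordinate cubes for $M$ and one further cube $O$.

Set $\nu=\theta$ on the coordinate cubes. For $o\in O$, set $\nu(x,o)=0$ for all $x$, and $\nu(o,y)=\pi/2$ for $y\notin O$. Since $\theta\le\pi/2$, this is a quasipseudometric. It is semiconcave by Prop. 1.

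Identify $M$ with a Borel subset of $\mathcal X$ at positive distance from the boundary. Let $\lambda$ be uniform on a cube in the interior of $O$, and take $P=\frac14(\sigma+\lambda)^{\otimes2}$.

Write $d_a$ for the maximum in (1). For $o\in O$ we have $d_{\rm sym}(x,y)\le d(x,o)+d(y,o)$, while $\nu(\cdot,o)=0$. Taking norms over $(x,y,o)$ gives $\|d_{\rm sym}\|_{L^p(\sigma^2)}\le8\|d-\nu\|_p$. Hence

$$\|d_a-\theta\|_{L^p(\sigma^2)}\le12\|d-\nu\|_p\qquad(1\le p\le\infty).\tag{8}$$

For $\eta\le1/20$, all sections of $S=\{\theta\ge\pi/2-\eta\}$ have the same measure $m\ge c_1\eta$. Choose $\eta=c_2K^{-1/n}\le1/20$, with $c_2$ so small that $K(10\eta)^{n+1}\le m/4$.

**Claim.** *If $\sigma(\Gamma)\ge3/4$ and $d_a\le\max(\theta,1)+3\eta$ on $\Gamma^2$, then $\sigma^2\{d_a<\theta-\eta\}\ge m/4$.*

To prove it, let

$$S_i=\{(x,y)\in S\cap\Gamma^2:h_i(x)-h_i(y)\ge\pi/2-2\eta\}.$$

If $(x,y),(x',y')\in S_i$, then $d_a(x,y')+d_a(x',y)\ge\pi-4\eta$. Since $d_a(x',y)\le\pi/2+3\eta$, the hypothesis gives

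$$\max(\theta(x,y'),1)\ge\pi/2-10\eta>1.$$

Thus $|x\cdot y'|\le10\eta$.

Let $U,V\subset\mathbb R^{n+1}$ be the closed convex hulls of all unit representatives of the two projections of $S_i$. They are origin-symmetric, and $V\subset10\eta\,U^\circ$, where $U^\circ$ is the polar set. Let $B$ be the unit ball. Comparing with cones over the sphere gives

$$\sigma^2(S_i)\le\frac{\operatorname{vol}U\operatorname{vol}V}{(\operatorname{vol}B)^2}.$$

This vanishes if $U$ has empty interior. Otherwise we use the Blaschke–Santaló inequality: every origin-symmetric convex body satisfies $\operatorname{vol}U\operatorname{vol}U^\circ\le(\operatorname{vol}B)^2$ (Schneider 2014). In both cases $\sigma^2(S_i)\le(10\eta)^{n+1}$.

The set $S\cap\Gamma^2$ has measure at least $m/2$, and the $S_i$ cover at most $m/4$ of it. On the rest, $d_a<\pi/2-2\eta\le\theta-\eta$. This proves the claim.

*The case $d\le\nu+\eta$.* The claim applies with $\Gamma=M$, and (8) gives $\|d-\nu\|_p\ge c\eta^{1+1/p}$ for $1\le p\le\infty$. This covers $d\le\nu$. It also proves the uniform bound, since outside this case the uniform error exceeds $\eta$.

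*The case $n\le3$.* For all $x,y$, the set

$$T(x,y)=\{z:\theta(x,z)+\theta(z,y)\le\max(\theta(x,y),1)+\eta\}$$

has measure at least $c_3\eta^{(n-1)/2}\ge c_3\eta$. Indeed, if $L=\theta(x,y)\le1/2$, it contains the ball of radius $1/4$ about $x$. Otherwise, lift a shortest path to a unit-speed great-circle arc $\gamma$, and consider

$$z=\cos b\,\gamma(t)+\sin b\,w,$$

where $t\in[L/3,2L/3]$, $0\le b\le c\sqrt\eta$, and $w$ is a unit vector orthogonal to $x$ and $y$. Since $x\cdot z=\cos b\cos t$ and $t\in[1/6,\pi/3]$, we get $\theta(x,z)\le t+Cb^2$. Likewise $\theta(z,y)\le L-t+Cb^2$. So this tube lies in $T(x,y)$, and it has the required measure.

Let $Z=\{d_a>\theta+\eta\}$ and $\kappa=c_3/17$. If $\sigma^2(Z)\ge\kappa\eta$, then (8) already gives the result.

Otherwise, let $\Gamma$ be the set of points whose row and column sections of $Z$ both have measure at most $8\kappa\eta$. Markov's inequality gives $\sigma(\Gamma)\ge3/4$. For $x,y\in\Gamma$, some $z\in T(x,y)$ has $(x,z),(z,y)\notin Z$. The triangle inequality for $d_a$ then gives $d_a(x,y)\le\max(\theta(x,y),1)+3\eta$. The claim and (8) finish the proof. ∎

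### A.7 Proof of Thm. 5

*A family of targets.* Split each of $U=[0.1,0.3]^n$ and $V=[0.7,0.9]^n$ into $N=L^n$ cubes of side $\delta=1/(5L)$. Let $\phi_i$ and $\chi_j$ be rescaled copies of a fixed smooth bump, supported in the cubes of $U$ and $V$ respectively. Each equals $1$ on the concentric cube of half the side, which we call its *core*. For $\tau\in\{\pm1\}^{N\times N}$ and a small constant $\kappa>0$, set

$$e_\tau(x,y)=\kappa\delta^s\sum_{i,j}\tau_{ij}\phi_i(x)\chi_j(y),\qquad D_\tau=\psi(|x-y|)+e_\tau,\qquad\nu_\tau=\psi\circ D_\tau.$$

All derivatives of $e_\tau$ up to order $s$ are at most $C\kappa$, and $e_\tau$ vanishes for $|x-y|<2/5$.

To check the triangle inequality for $D_\tau$, let $a\le b$ be the two numbers $|x-y|$ and $|y-z|$. If $b<1/5$, then $e_\tau$ vanishes on all three pairs. Otherwise,

$$\psi(a)+\psi(b)-\psi(|x-z|)\ge\psi(a)\psi(b)\ge ca,$$

while $|e_\tau(x,z)-e_\tau(x,y)-e_\tau(y,z)|\le C\kappa a$. So for small $\kappa$, every $\nu_\tau$ is discounted and $s$-smooth, with a constant independent of $L$ and $\tau$.

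On the product of cores $i$ and $j$, the difference $\nu_\tau(x,y)-\nu_\tau(y,x)$ has sign $\tau_{ij}$ and magnitude at least $c\delta^s$.

*Counting.* Let $K\le N$. Suppose that every $\nu_\tau$ has an approximant $d$ of width $K$ with mean error at most $c'\delta^s$. For small $c'$, Markov's inequality shows that $d(x,y)-d(y,x)$ has the correct sign on at least nine tenths of the union of the core products. By averaging, we can choose one point $x_i$ or $y_j$ in each core so that the matrix

$$\big(\operatorname{sign}[d(x_i,y_j)-d(y_j,x_i)]\big)_{i,j}$$

agrees with $\tau$ in at least nine tenths of its entries.

The metric component cancels in this matrix. The matrix therefore depends only on the sizes of the heads, for which there are at most $2^K$ choices, and on the $q=2NK$ encoder values.

Recall that $m$ linear forms on $\mathbb R^q$ have at most $\sum_{i\le q}2^i\binom mi\le(2m+1)^q$ sign vectors. The signs of at most $2N^2(K+1)^2$ forms determine where every maximum is attained. Once these are fixed, the matrix consists of the signs of $N^2$ further linear forms. Hence at most $\exp(CNK\log N)$ matrices occur.

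Each matrix agrees in nine tenths of its entries with at most $2^{0.47N^2}$ choices of $\tau$. Since all $2^{N^2}$ choices must be covered, $N\le CK\log N$. This fails for some $N=L^n$ of order $K\log K$. For that $N$, some $\nu_\tau$ has no approximant with error at most $c'\delta^s$, and $c'\delta^s\ge c(K\log K)^{-s/n}$. ∎

### A.8 Proof of Prop. 3

Choose an interior pair $(x_0,y_0)$ of the open set with $t=|x_0-y_0|>0$. The mixed Hessian $G=\partial_x\partial_y\nu(x_0,y_0)$ has eigenvalues $e^{-t}$ and $-e^{-t}/t$, so it is invertible. Take $K+1$ points $u$ in a small ball about $0$, separated by $\Omega(K^{-1/n})$, and form the pairs $(x_0+u,\,y_0+G^{-1}u)$.

Let $\epsilon$ be the uniform error. We may assume $d>0$ at these pairs, since otherwise $\epsilon$ is bounded below by a constant. Two of them, $(x,y)$ and $(x',y')$, then share a maximizing coordinate. Hence

$$d(x,y)+d(x',y')\le d(x,y')+d(x',y).$$

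For an average $\bar G$ of nearby mixed Hessians, it follows that

$$4\epsilon\ge\nu(x,y)+\nu(x',y')-\nu(x,y')-\nu(x',y)=(u-u')^\top\bar GG^{-1}(u-u')\ge\tfrac12|u-u'|^2.$$

Thus $\epsilon=\Omega(K^{-2/n})$. ∎
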